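# A Nearly Cubic Lower Bound for Interior Point Methods on Generalized Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds on the number of iterations of interior point methods for the generalized minimum cost flow problem. For $m\ge n$ we construct networks with at most $n$ nodes and $m$ arcs, parallel arcs allowed, in which every polygonal path from the analytic center to the optimum that stays in a prescribed multiplicative neighborhood of the central path has $\Omega(m^2n/\log^2 n)$ segments. The step directions are unrestricted, and the data have polynomial length even if the neighborhood is exponentially wide. For $m=\Theta(n)$ the bound is within a factor $O(\log^3 m)$ of the upper bound implied by work of Dadush, Koh, Natura, Olver and Végh. We also show that Goldfarb and Lin's combinatorial method can need $\Omega(mL)$ augmentations to meet its stopping criterion, however its circulations and step sizes are chosen.

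## 1. Introduction

We study how far the iteration count of Goldfarb and Lin's ([7]) interior point method for the generalized minimum cost network flow (MCNF) problem can be reduced. Their Algorithm GN extends a method of Wallacher and Zimmermann ([9]) from pure networks to networks with gains. It takes $O(mL)$ iterations, where $m$ is the number of arcs and $L$ is the length of the input, and each augmentation uses a unit gain cycle or a bicycle. The analysis is the same for pure and generalized networks.

A better choice of circulations and step sizes does not improve this bound, as a simple example will show. A more promising change is to allow arbitrary directions and long steps, while keeping the trajectory near the central path. The dependence on $L$ can then be removed. For pure networks, $O(m^{2.5}\log^2m)$ iterations suffice ([4]). For generalized networks, the results of Dadush, Koh, Natura, Olver and Végh ([6]) imply that a wide neighborhood of the central path can be traversed with $O(m^3\log m)$ line segments.

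Our main result is that the exponent 3 cannot be lowered. On suitable networks with $n$ nodes and $m\ge n$ arcs, possibly parallel, every method that traverses a prescribed neighborhood by straight steps needs $\Omega(m^2n/\log^2n)$ of them. The neighborhood can be taken wide enough to contain the trajectory of Algorithm GN from its first lower bound update onward. Thus, for methods of this kind, generalized networks are provably harder than pure ones.

The construction exploits a quantity that is central to the direction finding step in [7]: the cost $c(W)/(\gamma(W)-1)$ of generating a unit of flow on a cycle $W$. When the gain $\gamma(W)$ is close to 1, the order of magnitude of the denominator is decided by cancellations among the gains of the arcs. We arrange these cancellations so that nearly $mn$ different cycles are, in turn, the best source of flow. Joining them to flow-absorbing cycles by $\Theta(m)$ different arcs gives nearly $m^2n$ bicycles, each of which forces a turn.

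In Section 2, we define the neighborhoods and show that Algorithm GN stays in one of them. In Section 3, we construct the acyclic network that produces the cancellations. We turn it into a generalized network in Section 4 and prove the main theorem in Section 5. Section 6 treats Algorithm GN itself. In Section 7, we compare our bounds with earlier work and discuss their limits.

## 2. Neighborhoods of the central path

Each arc $i$ has an integral cost $c_i$, an integral capacity $u_i$ and a rational gain $\gamma_i>0$. Each node $v$ has a demand $\beta_v$. The generalized MCNF problem is

$$\min\ \sum_i c_ix_i\quad\text{s.t.}\quad \sum_{i\text{ enters }v}\gamma_ix_i-\sum_{i\text{ leaves }v}x_i=\beta_v\ \ \text{for all }v,\qquad 0\le x\le u .$$

As in [7], we put $z=(x,u-x)\in R^{2m}$, extend $c$ by zeros, and call a feasible $z>0$ an interior point. Let $\alpha_*$ be the optimal value, let $\mathrm{gap}(z)=c^\top z-\alpha_*$, and let $g_{\max}$ be the largest gap of a feasible point. Following Allamigeon, Dadush, Loho, Natura and Végh ([2]), define

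$$F_i(g)=\max\{z_i:\ z\text{ feasible},\ \mathrm{gap}(z)\le g\}.$$

For $0<\eta\le1$, we call a feasible point $z$ *$\eta$-central* if $z_i\ge\eta F_i(\mathrm{gap}(z))$ for all $i$. A polygonal path is $\eta$-central if all of its points are. Such a path is *complete* if its first point has gap at least $\eta g_{\max}$ and its last point is cheaper than every nonoptimal vertex. The latter is the usual condition for rounding to an optimal vertex.

These definitions cover the standard path-following methods. Suppose that a feasible dual slack vector $s$ satisfies $z_is_i\ge\theta z^\top s/(2m)$ for all $i$. Every feasible $z'$ with $c^\top z'\le c^\top z$ has $z'_is_i\le z'^\top s\le z^\top s$, so $z$ is $\theta/(2m)$-central. The central path of any self-concordant barrier with parameter $\nu$ is $\Omega(1/\nu)$-central ([2]). Finally, the gap is a nonnegative linear form in $z$, and the analytic center is at least $z'/(2m)$ for every feasible $z'$. Hence the analytic center is an admissible first point when $\eta\le1/(2m)$.

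The *straight line complexity* $\mathrm{SLC}_\eta(F_i)$ is the least number of pieces of a continuous piecewise linear function $\psi$ with $\eta F_i\le\psi\le F_i$. We use the following result only to judge the sharpness of our bounds.

**Theorem 1:** ([6]; stated in this capacitated form in Section 1.1 of [5])
For every feasible instance with $m$ arcs and every $i$, $\mathrm{SLC}_{1/2}(F_i)=O(m^2\log m)$.

Theorem 1 yields a complete $1/(4m)$-central path with $O(m^3\log m)$ segments. Choose a function $\psi_i$ for each of the $2m$ coordinates, and list $g_{\max}$, the breakpoints of all $\psi_i$ below it, and 0. For each listed value $g$, average $2m$ feasible points that attain the values $F_i(g)$. The average has gap at most $g$, and its $i$th coordinate is at least $\psi_i(g)/(2m)$. Both properties are preserved by linear interpolation between consecutive values.

We now recall Algorithm GN. It maintains an interior point $z$, a lower bound $\alpha\le\alpha_*$ and the potential

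$$\phi_\alpha(z)=4m\log(c^\top z-\alpha)-\sum_{i=1}^{2m}\log z_i .$$

Let $D=\mathrm{diag}(z)$ and $a_\alpha=\frac{4m}{c^\top z-\alpha}Dc-\mathbf 1$. The algorithm looks for an elementary generalized circulation $Dh$, that is, a unit gain cycle or a bicycle of the residual graph, with $a_\alpha^\top h\le-\frac12\|h\|_1$. If there is one, it augments along it so as to reduce $\phi_\alpha$. Otherwise it *updates* $\alpha$ to $\alpha+\frac14(c^\top z-\alpha)$. It stops when $c^\top z-\alpha\le2^{-L}$. By Theorem 3 of [7], at an update we have

$$a_\alpha^\top h\ge-\tfrac12\|h\|_1\quad\text{whenever } z+Dh \text{ is feasible.}\tag{1}$$

**Lemma 1:** From its first update onward, the trajectory of Algorithm GN is $2^{-10m}$-central. This holds for any step sizes that do not increase the potential.

*Proof.* Let $z^0$ be the point of the latest update, $D=\mathrm{diag}(z^0)$, and $\alpha$ the updated bound. For a feasible $z=z^0+Dh$ put

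$$v(z)=\frac{c^\top z-\alpha}{c^\top z^0-\alpha},\qquad \Pi(z)=\prod_i\frac{z_i}{z_i^0}.$$

Inequality (1), which refers to the old bound, reads $3m(v(z)-1)-\mathbf 1^\top h\ge-\frac12\|h\|_1$. The two coordinates of an arc move in opposite directions and $h\ge-\mathbf1$. So at most $m$ entries of $h$ are positive, and the negative entries sum to at least $-m$. If the positive entries sum to $m\sigma$, we obtain $v(z)\ge\frac12+\frac\sigma6$. By the arithmetic-geometric mean inequality,

$$\Pi(z)\le(1+\sigma)^m\le(6v(z))^m.\tag{2}$$

Until the next update, every iterate has $\phi_\alpha(z)\le\phi_\alpha(z^0)$, that is, $v(z)^{4m}\le\Pi(z)$. With (2) and $v(z)\ge\frac12$, this gives $v(z)\le2$ and $\Pi(z)\ge16^{-m}$. These two conditions define a convex set, so they also hold between iterates.

Let $z$ satisfy them, let $z'$ be feasible with $c^\top z'\le c^\top z$, and let $z''=(z+z')/2$. Then $v(z'')\le2$, and for each $i$,

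$$12^m\ge\Pi(z'')\ge4^{-m}\,\Pi(z)\,z'_i/z_i .$$

Hence $z'_i/z_i\le768^m<2^{10m}$. □

## 3. An acyclic network with exponential path weights

We need a weighted acyclic network, with sources and sinks labeled by integers, in which a path from $a$ to $b$ has weight at most $\tau^{b-a}$, with equality for many pairs. A complete bipartite graph has this property but spends one arc on each pair. The network below serves a nearly quadratic number of pairs with a nearly linear number of arcs.

Fix integers $w\ge2$ and $d\ge1$, and put

$$K=w^d,\qquad Q=3dK .$$

**Lemma 2:** For every integer $\tau\ge K$ there is an acyclic network $N$ with integral arc weights $\omega_i$, at most $8d^2K$ nodes and at most $5d^2wK$ arcs, in which every arc lies on a source-sink path. It has $dK$ sources with distinct labels in $\{0,\dots,Q-1\}$, and its sinks also have distinct labels in this set. Moreover:

(i) every path $P$ from source $a$ to sink $b$ has $\omega(P)\le\tau^{b-a}$ and $\sum_{i\in P}|\omega_i|\le2\tau^K$;

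(ii) for every source $a$ and every $k\in\{0,\dots,K-1\}$, there is a path of weight $\tau^k$ from $a$ to sink $a+k$.

*Proof.* Put $\Delta_\ell=(d+\ell+1)w^\ell$ and

$$A_0=\{0,\dots,d-1\},\qquad A_{\ell+1}=\{p+e\Delta_\ell:\ p\in A_\ell,\ 0\le e<w\}.$$

By induction, $A_\ell\subseteq[0,(d+\ell)w^\ell)$ and $|A_\ell|=dw^\ell$. For $0\le\ell\le d$, split $\{0,\dots,K-1\}$ into intervals of $w^\ell$ consecutive integers, called *$\ell$-blocks*. If $J$ is an $\ell$-block and $\ell<d$, let $J^+$ be the $(\ell+1)$-block that contains it.

For each $\ell$ and each $\ell$-block $J$, the network has a *left* node $(J,p)$ for every $p\in A_\ell$ and a *right* node $[J,p]$ for every $p$ in the sumset $A_\ell+J$. The sources are the left nodes with $\ell=d$, and the sinks are the right nodes with $\ell=d$. Both are labeled by $p$, and the labels are less than $2dK+K\le Q$.

There are three kinds of arcs. In the first and third kinds, $J$ is an $\ell$-block with $\ell<d$, and $0\le e<w$.

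- $(J^+,p+e\Delta_\ell)\to(J,p)$ for $p\in A_\ell$, with weight $-e\,w^\ell\tau^{\max J}$;
- $(\{k\},p)\to[\{k\},p+k]$ for $p\in A_0$ and $0\le k<K$, with weight $\tau^k$;
- $[J,p]\to[J^+,p+e\Delta_\ell]$ for $p\in A_\ell+J$, with weight $e\,w^\ell\tau^{\max J}$.

For each $\ell$ there are $dK$ left nodes and at most $(d+\ell+1)K\le3dK$ right nodes. Hence there are at most $4d(d+1)K\le8d^2K$ nodes and at most $4d^2wK+dK\le5d^2wK$ arcs. Every node is reachable from a source and can reach a sink.

A path $P$ from source $a$ to sink $b$ uses one arc of the second kind, which determines $k$. On both sides it visits the blocks that contain $k$. Let $k_\ell$ be the largest element of the $\ell$-block containing $k$, so that

$$k=k_0\le k_1\le\cdots\le K-1,\qquad k_\ell<k+w^\ell .$$

Let $e_\ell$ and $e'_\ell$ be the values of $e$ that $P$ uses at level $\ell$ on the left and on the right. Then

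$$b-a=k+\sum_{\ell<d}(e'_\ell-e_\ell)\Delta_\ell,\qquad \omega(P)=\tau^k+\sum_{\ell<d}(e'_\ell-e_\ell)w^\ell\tau^{k_\ell}.$$

The sum of the absolute weights on $P$ is at most $2K\tau^{K-1}\le2\tau^K$. The source $a$ determines the $e_\ell$, while $k$ and the $e'_\ell$ can be chosen freely. Choosing $e'_\ell=e_\ell$ for all $\ell$ gives $b=a+k$ and $\omega(P)=\tau^k$. This proves (ii), and also (i) for these paths.

For any other path, let $\ell$ be the largest index with $e'_\ell\ne e_\ell$. The term $\tau^k$ and the terms of index below $\ell$ contribute to $\omega(P)$ at most

$$\tau^{k_\ell}\Big(1+(w-1)\sum_{j<\ell}w^j\Big)=w^\ell\tau^{k_\ell}.$$

If $e'_\ell<e_\ell$, it follows that $\omega(P)\le0$. If $e'_\ell>e_\ell$, it follows that

$$\omega(P)\le w^{\ell+1}\tau^{k_\ell}\le\tau^{k_\ell+1}\le\tau^{k+w^\ell}.$$

In this case, since $(w-1)\sum_{j<\ell}\Delta_j$ belongs to $A_\ell$, we also have

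$$b-a\ge k+\Delta_\ell-(w-1)\sum_{j<\ell}\Delta_j>k+\Delta_\ell-(d+\ell)w^\ell=k+w^\ell .$$

Thus $\omega(P)\le\tau^{b-a}$ in both cases. □

We call the paths in (ii) *tight*.

## 4. Generating and absorbing flow

Let $0<\eta\le1$, and let $n$ and $m$ satisfy

$$n\ge18d^2K,\qquad m\ge30d^2wK.\tag{3}$$

We use the parameters

$$R=\Big\lfloor\frac m{24dK}\Big\rfloor,\qquad H=\Big\lfloor\frac m3\Big\rfloor,\qquad M=4Q^2,$$

$$t=\Big\lceil\frac{96m}\eta\Big\rceil,\qquad T=t^{2H},\qquad \tau=T^Q,\qquad \delta=\tau^{-2Q}.$$

The *generator* consists of a copy of $N$ and a node $o_1$, its *hub*. Arc $i$ of $N$ receives gain $1+\delta\omega_i$, cost 0 and capacity $T^{MR}$. For each $r\in\{0,\dots,R-1\}$, each source $a$ and each sink $b$, we add the following arcs of gain 1.

| arc | endpoints | capacity | cost |
|---|---|---|---|
| entry arc $(a,r)$ | hub $\to a$ | $T^{(Q+1)a+Mr}$ | $T^{QMr}$ |
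| exit arc $(b,r)$ | $b\to$ hub | $T^{Q(Q+1)+Mr}$ | $T^{Q(Q+1)b+QMr}$ |

The *absorber* is a second copy of this network, with hub $o_2$. In it, the gains $1+\delta\omega_i$ are replaced by $1-\delta\omega_i$ and all costs are multiplied by $T$.

Finally, we add $H$ *bridges* from $o_1$ to $o_2$. Bridge $j\in\{1,\dots,H\}$ has gain $\gamma_j=t^{2j-1}/T<1$, cost 0 and capacity $T^{MR}$. All demands are zero.

The network has at most $16d^2K+2\le n$ nodes and at most $10d^2wK+8dKR+H\le m$ arcs. All capacities and costs, and the numerators and denominators of the gains, are at most $T^{O(Q^3R)}$. Since $Q\le n$ and $QR\le m$, they have $O(m^2n^2\log(m/\eta))$ bits.

Deleting the entry arcs leaves an acyclic graph, and entry arcs have positive cost. Hence the zero flow is the unique optimal solution, and the gap of a flow equals its cost.

Every directed cycle $W$ consists of an entry arc $(a,r)$, a path $P$ in one copy of $N$, and an exit arc $(b,r')$. Define its *yield* $\lambda(W)$ to be $\gamma(W)-1$ in the generator and $1-\gamma(W)$ in the absorber. Sending $f$ units from the hub around $W$ creates $f\lambda(W)$ units at $o_1$, or removes $f\lambda(W)$ units at $o_2$, respectively.

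By Lemma 2, $\sigma=\delta\sum_{i\in P}|\omega_i|\le2\tau^{K-2Q}\le\frac14$. Therefore every subpath of $W$ has gain in $[\frac12,2]$. Expanding the product of the gains gives

$$|\lambda(W)-\delta\omega(P)|\le \exp(\sigma)-1-\sigma\le\sigma^2\le4\delta\tau^{2K-2Q}\le\tfrac12\delta\tau^{b-a},$$

where the last step uses $2K<Q$ and $b-a>-Q$. Consequently,

$$\lambda(W)\le2\delta T^{Q(b-a)},\qquad\text{and}\qquad\lambda(W)\ge\tfrac12\delta T^{Q(b-a)}\ \text{ if $P$ is tight.}\tag{4}$$

The next two lemmas show that, up to small factors, a cycle offers at best $\delta T^\rho$ units at a price of $T^{Q\rho}/\delta$ each, for some integer $\rho$, and that many values of $\rho$ occur. For $g>0$, let

$$\Phi(g)=\max_{\rho\in Z}\ \min\{T^\rho,\ gT^{-Q\rho}\}.$$

**Lemma 3:** Every feasible flow $x$ of cost at most $g$ satisfies, for every bridge $j$,

$$x_j\le4m\delta\,\Phi(g),\qquad \gamma_jx_j\le4m\delta\,\Phi(g/T).$$

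*Proof.* The generator is acyclic apart from its hub, and flow is conserved at its other nodes. By the usual path decomposition, the restriction of $x$ to the generator is a sum of at most $m$ flows, each sent from the hub around one cycle. Each of them respects the capacities and costs at most $g$. The amounts that they create at $o_1$ add up to the total flow on the bridges.

Consider one of these flows, which sends $f$ units around a cycle with entry arc $(a,r)$ and exit arc $(b,r')$. At least $f/2$ units cross the exit arc. By (4), it suffices to find an integer $\rho$ with

$$fT^{Q(b-a)}\le2\min\{T^\rho,\ gT^{-Q\rho}\}.\tag{5}$$

Suppose that $r\le r'$, and take $\rho=a+Qb+Mr$. The capacity of the entry arc gives

$$fT^{Q(b-a)}\le T^{(Q+1)a+Mr+Q(b-a)}=T^\rho .$$

The cost of the exit arc gives $f\le2gT^{-Q(Q+1)b-QMr}$, so $fT^{Q(b-a)}\le2gT^{-Q\rho}$.

Suppose that $r>r'$, and take $\rho=Mr-Q$. We use $b-a<Q$. The cost of the entry arc gives

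$$fT^{Q(b-a)}\le gT^{Q^2-QMr}=gT^{-Q\rho}.$$

The capacity of the exit arc gives

$$fT^{Q(b-a)}\le2T^{2Q^2+Q+M(r-1)}\le2T^\rho,$$

because $M\ge2Q^2+2Q$. This proves (5), and hence the first inequality.

The same argument applies to the absorber. There the amounts removed at $o_2$ add up to $\sum_j\gamma_jx_j$, and $g$ is replaced by $g/T$ because the costs are $T$ times larger. □

Let

$$S=\{a+Q(a+k)+Mr:\ a\text{ a source},\ 0\le k<K,\ 0\le r<R\}.$$

Since $a$ and $a+k$ are less than $Q$, and $M\ge Q^2$, different triples give different numbers. Thus $|S|=dK^2R$. The smallest element of $S$ is 0.

**Lemma 4:** Let $\rho\in S$ and $0\le\xi\le\frac12\delta T^\rho$. A single cycle of the generator can create $\xi$ units at $o_1$, within the capacities, at cost at most $6\xi T^{Q\rho}/\delta$. A single cycle of the absorber can remove $\xi$ units at $o_2$, within the capacities, at cost at most $6\xi T^{Q\rho+1}/\delta$.

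*Proof.* Write $\rho=a+Qb+Mr$ with $b=a+k$. Let $W$ consist of the entry arc $(a,r)$, the tight path from $a$ to $b$, and the exit arc $(b,r)$. Send $f=\xi/\lambda(W)$ units around it. By (4),

$$f\le2\xi T^{Q(a-b)}/\delta\le T^{(Q+1)a+Mr}.$$

The right-hand side is the capacity of the entry arc. Every other arc of $W$ carries at most $2f$ and has at least twice this capacity. In the generator, the cost is at most

$$3fT^{Q(Q+1)b+QMr}\le6\xi T^{Q\rho}/\delta .$$

In the absorber the bound is $T$ times larger. □

The instance has an interior point. To obtain one, ignore the capacities at first and send one unit around every directed cycle. Put so much flow on each bridge that $o_1$ has a deficit and $o_2$ has an excess. Cancel these imbalances with the two cycles of Lemma 4 for $\rho=0$, and scale the result down.

## 5. The lower bound

For $\rho\in S$ and a bridge $j$, put

$$Y_\rho=\delta T^\rho,\qquad g_\rho=T^{(Q+1)\rho},\qquad g_{\rho,j}=g_\rho t^{2j-1},\qquad I_{\rho,j}=[\,g_{\rho,j}/t,\ g_{\rho,j}t\,].$$

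For fixed $\rho$, the intervals $I_{\rho,j}$ subdivide $[g_\rho,g_\rho T]$. All of the intervals $I_{\rho,j}$ therefore have disjoint interiors.

On $[g_\rho,g_\rho T]$, the amount that the generator can supply is roughly constant, while the amount that the absorber can remove is roughly proportional to the cost allowed. The gain of bridge $j$ determines the cost at which the bottleneck passes from one to the other. The function $F_j$ bends sharply there.

**Lemma 5:** Let $\rho\in S$ and let $j$ be a bridge. Then $F_j(g_{\rho,j})\ge Y_\rho/12$, and no affine function $\psi$ satisfies $\eta F_j\le\psi\le F_j$ throughout $I_{\rho,j}$.

*Proof.* Write $Y=Y_\rho$ and $\bar g=g_{\rho,j}$. Create $Y/12$ units at $o_1$, send them over bridge $j$, and remove the $\gamma_jY/12$ units that arrive at $o_2$. The bridge has enough capacity, since $Y\le T^\rho\le T^{MR}$. By Lemma 4, the cost is at most

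$$\tfrac12g_\rho+\tfrac12\gamma_jTg_\rho\le\bar g .$$

Hence $F_j(\bar g)\ge Y/12$.

Now let $g_\rho\le g\le g_\rho T$. We claim that

$$\Phi(g)\le T^\rho,\qquad \Phi(g/T)\le T^\rho\frac g{g_\rho T}.$$

For the first inequality, an integer $\rho'\le\rho$ has $T^{\rho'}\le T^\rho$, and an integer $\rho'>\rho$ has $gT^{-Q\rho'}\le T^{\rho+1-Q}\le T^\rho$. For the second, an integer $\rho'<\rho$ has $T^{\rho'}\le T^{\rho-1}\le T^\rho g/(g_\rho T)$, and an integer $\rho'\ge\rho$ has $(g/T)T^{-Q\rho'}\le T^\rho g/(g_\rho T)$.

Since $\gamma_jg_\rho T=\bar g$, Lemma 3 now gives

$$F_j(g)\le4mY\min\{1,\ g/\bar g\}.$$

If $\psi$ is affine and $\psi\le F_j$ on $I_{\rho,j}$, then

$$\psi(\bar g)=\frac t{t+1}\,\psi(\bar g/t)+\frac1{t+1}\,\psi(\bar gt)\le\frac{8mY}{t+1}<\frac{\eta Y}{12}\le\eta F_j(\bar g).$$

□

**Theorem 2:** Let $m\ge n\ge120$ and $0<\eta\le1$. There is an instance of the generalized MCNF problem with at most $n$ nodes and $m$ arcs, parallel arcs allowed, such that:

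(i) it has an interior point and a unique optimal solution, and each of its numbers has $O(m^2n^2\log(m/\eta))$ bits;

(ii) every complete $\eta$-central path has $\Omega(m^2n/\log^2n)$ segments;

(iii) some arc $j$ has $\mathrm{SLC}_\eta(F_j)=\Omega(mn/\log^2n)$.

The implied constants are absolute. If $m\ge n^{1+\epsilon}$ for a fixed $\epsilon>0$, the bounds in (ii) and (iii) can be replaced by $\Omega(m^2n)$ and $\Omega(mn)$, with constants depending on $\epsilon$.

*Proof.* Take the network of Section 4 for any $w$ and $d$ that satisfy (3). Property (i) was verified there. From (3) we have $R\ge\max\{2,\,m/(48dK)\}$ and $H\ge m/4$. Thus $|S|\ge\max\{8,\,mK/48\}$.

Fix a bridge $j$. By Lemma 5, a piecewise linear function between $\eta F_j$ and $F_j$ has a breakpoint in the interior of $I_{\rho,j}$ for every $\rho\in S$. Hence

$$\mathrm{SLC}_\eta(F_j)\ge mK/48.\tag{6}$$

Next consider a complete $\eta$-central path, and let $\rho^*=\max S$. We first show that the path crosses $[g_\rho,g_\rho T]$ for every $\rho\in S\setminus\{0,\rho^*\}$.

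By Lemma 5, some feasible flow carries at least $Y_{\rho^*}/12$ on a bridge. Lemma 3 then gives

$$\Phi(g_{\max})\ge T^{\rho^*}/(48m)>T^{\rho^*-1}.$$

So the maximum defining $\Phi(g_{\max})$ is attained at an integer at least $\rho^*$, and

$$g_{\max}\ge T^{Q\rho^*}\Phi(g_{\max})\ge g_{\rho^*}/(48m).$$

The first point of the path therefore costs at least $\eta g_{\max}\ge g_{\rho^*}/T$. This is at least $g_\rho T$ for every $\rho<\rho^*$.

For the last point, consider the face of the feasible polytope on which only one bridge and the two cycles of Lemma 4 for $\rho=0$ may carry flow. It contains a nonzero flow, and hence a nonzero vertex, which is not optimal. The two entry arcs have capacity 1, so this vertex costs at most $3+3T\le T^2$. The last point of the path therefore costs less than $g_\rho$ for every $\rho\ge1$.

Now fix $\rho\in S\setminus\{0,\rho^*\}$ and a bridge $j$. Suppose that no vertex of the path has its cost in the interior of $I_{\rho,j}$. Then the costs along a single segment cover $I_{\rho,j}$. On that segment $x_j$ is an affine function $\psi$ of the cost. Feasibility gives $\psi\le F_j$ and centrality gives $\psi\ge\eta F_j$, which contradicts Lemma 5. Since the intervals have disjoint interiors, the number of segments is at least

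$$(|S|-2)H\ge\tfrac34\cdot\frac{mK}{48}\cdot\frac m4=\frac{m^2K}{256}.\tag{7}$$

It remains to choose $w$ and $d$. In general, take $w=2$ and let $d$ be the largest integer with $60d^22^d\le n$. Then (3) holds and

$$K>\frac n{120(d+1)^2}=\Omega(n/\log^2n).$$

If $m\ge n^{1+\epsilon}$ and $n$ is large in terms of $\epsilon$, take $d=\lceil1/\epsilon\rceil$ and $w=\lfloor(n/(30d^2))^{1/d}\rfloor$. Then $30d^2K\le n$ and $w\le n^\epsilon$, so (3) holds, and $K\ge n/(30d^22^d)$. The remaining values of $n$ are covered by the first choice, with a smaller constant. Substituting into (6) and (7) completes the proof. □

For $m=n$, parallel arcs are not needed. Subdivide every arc, and give its second half gain 1, cost 0 and a capacity that cannot be reached. The feasible flows do not change, and a complete $\eta$-central path of the new instance gives one of the old instance. We obtain networks with $O(m)$ nodes and arcs, none of them parallel, that require $\Omega(m^3/\log^2m)$ segments.

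## 6. Augmenting along elementary circulations

Theorem 2 allows arbitrary directions. If each step must follow one elementary circulation and the lower bound is updated as in Algorithm GN, the factor $L$ cannot be removed at all. Gains are not needed to show this.

**Theorem 3:** For every even $m$ there is an instance with $m$ arcs, all of gain, cost and capacity 1, with the following property. Let $L$ exceed an absolute constant. Started from any interior point and any $\alpha\le-1$, Algorithm GN makes $\Omega(mL)$ augmentations before $c^\top z-\alpha\le2^{-L}$, whichever elementary circulations and step sizes it uses.

*Proof.* Take $m/2$ node-disjoint directed cycles of length two, with zero demands. Then $\alpha_*=0$, and each augmentation changes the flow on only one cycle.

Consider an update at which $\alpha<0$. Put $\Gamma=c^\top z-\alpha$, and let $\xi$ be the flow on one of the cycles. Neither orientation of this cycle passes the test of the algorithm, so

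$$\Big|\frac{4m}\Gamma-\frac1\xi+\frac1{1-\xi}\Big|<\frac12\Big(\frac1\xi+\frac1{1-\xi}\Big).\tag{8}$$

One side of (8) gives $\xi<3\Gamma/(8m)$. Hence $c^\top z<\frac38\Gamma$ and $|\alpha|<\Gamma<\frac85|\alpha|$. The update therefore multiplies $\alpha$ by a number between $\frac35$ and $\frac34$. The algorithm cannot stop until $|\alpha|\le2^{-L}$, so it makes $\Omega(L)$ updates with $|\alpha|\le\frac58$.

At these updates $\Gamma<1$ and $\xi<\frac12$. The other side of (8) gives $1/(2\xi)<4m/\Gamma+3\le8m/\Gamma$. Thus

$$\frac{|\alpha|}{16m}<\xi<\frac{3|\alpha|}{5m}.$$

The ratio of these bounds is $48/5<(4/3)^8$. So the flow on each of the $m/2$ cycles must change between such an update and the eighth update after it. □

## 7. Comparison with other results

Our method of proof is due to Allamigeon, Benchimol, Gaubert and Joswig ([1]). They separate the data of a linear program by powers of a large parameter and count the segments needed to stay near the central path. Their bound is exponential, and Allamigeon, Gaubert and Vandame ([3]) extended it to all self-concordant barriers. Theorem 1 shows that no exponential example is a generalized network. We are not aware of a published superlinear lower bound for this class.

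The functions $F_i$ and the notion of straight line complexity come from [2]. Describing $F_i$ through the trade-off between the capacities and costs of elementary circulations is the approach of [6], where it is used for upper bounds. The network of Section 3 has the layout of two butterfly networks placed back to back, and leaving gaps between digits is a familiar device in additive combinatorics. What we add is the system of weights in Lemma 2, its realization by cycles of nearly unit gain, and the bridges, which make different arcs bend at different costs.

For $m=\Theta(n)$, Theorem 2(iii) shows that Theorem 1 is sharp up to a factor $O(\log^3m)$. Theorem 2(ii) shows that adding the bounds for the individual arcs loses no more than this either. Hence the worst-case number of segments in a shortest complete $1/(4m)$-central path lies between $\Omega(m^3/\log^2m)$ and $O(m^3\log m)$. The algorithm of [2], started near the central path, takes $O(m^{3.5}\log^2m)$ iterations by Theorem 1. No path-following method can improve on this by more than a factor $O(\sqrt m\log^4m)$.

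For pure networks, the layered least squares method of Vavasis and Ye ([8]), in the version of Dadush, Huiberts, Natura and Végh ([4]), takes $O(m^{2.5}\log^2m)$ iterations in a narrow neighborhood. The parallel between pure and generalized networks that underlies [7] therefore does not extend to iteration bounds that are independent of $L$.

Theorem 2 bounds the number of straight steps taken in a neighborhood. It does not bound the running time of other algorithms, and it does not apply to methods that leave the neighborhood. Its instances use long numbers, as they must, since $O(\sqrt mL)$ iterations always suffice. Two questions remain open. For dense networks there is still a gap between $\Omega(m^2n)$ and $O(m^3\log m)$. Also, our construction chooses costs independently of gains, so it does not cover the generalized circulation problem, which is the second problem treated in [7].
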